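\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Signed Log-likelihood of Unimodal Infinitely Divisible Waiting Times and Related Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a few classical waiting times it is known that the Gaussian approximation $\Phi(G(x))$ based on the signed log-likelihood never exceeds the distribution function. We explain this by an exact formula that writes the error as an integral of slopes of densities at their means. From the formula we deduce
\[
\Pr(X<x-\Delta)\le\Phi(G(x))\le\Pr(X\le x)
\]
for every infinitely divisible $X$ with exponential moments and without negative jumps, provided that the members of its exponential family with means between $\mu=E[X]$ and $x$ are unimodal. Here $\Delta=4V'(\max\{\mu,x\})$, where $V$ is the variance function. On the non-negative integers the same holds at integer $x$, with $\Delta$ increased by 2. The theorem covers all families with mean domain $(0,\infty)$ whose variance function is a polynomial with only real roots that vanishes at 0. We also answer a question of Harremo\"es about the twelve types of families with polynomial variance function of degree at most three. The right-hand inequality holds for eleven of them, and five of these cases are new. For the twelfth, the hyperbolic secant type, it holds when $\mu,x\ge0$, and a shifted version holds everywhere.
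\end{abstract}

\section{Tail probabilities of waiting times}

We study the distribution function of a random variable by means of the exponential family that it generates. Throughout the paper $X$ is a non-constant random variable with mean $\mu$, and $K(\beta)=\ln E[\e^{\beta X}]$ is finite near $0$. For $\beta$ in the interior of the domain of $K$, \emph{tilting} by $\beta$ means multiplying the distribution by $\e^{\beta y-K(\beta)}$. The tilted distribution $P_\beta$ has mean $K'(\beta)$, and these means form the \emph{mean domain}. We write $P^m$ for the member with mean $m$ and $V(m)$ for its variance.

The letter $x$ always denotes a point of the mean domain, and $\hat\beta$ is defined by $K'(\hat\beta)=x$. The information divergence and the \emph{signed log-likelihood} are
\[
D=D(P^x\Vert P^\mu)=\hat\beta x-K(\hat\beta)=\int_\mu^x\frac{x-u}{V(u)}\dd u,
\qquad G(x)=\operatorname{sign}(x-\mu)\,(2D)^{1/2}.
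\]
We use $Z$ for a standard Gaussian variable independent of everything else, and $\phi$ and $\Phi$ for its density and distribution function.

The signed log-likelihood of a sum of many independent copies is nearly Gaussian, and the error has well-known asymptotic expansions \cite{LR,BN}. These do not determine the sign of the error at a given sample size. Nevertheless the inequality
\begin{equation}\label{eq:dom}
\Phi(G(x))\le\Pr(X\le x)
\end{equation}
holds exactly in several families, with $x$ an integer in the discrete ones. Harremo\"es and Tusn\'ady \cite{HT} proved it for Gamma and Poisson distributions. Zubkov and Serov \cite{ZS}, completing work of Alfers and Dinges \cite{AD}, proved it for binomial distributions. Harremo\"es added the negative binomial and inverse Gaussian waiting times in \cite{H14}, and compared these families with each other in \cite{H16}. Binomial and Poisson distributions also satisfy $\Pr(X<x)\le\Phi(G(x))$, and the two inequalities together are called the \emph{intersection property}. All these proofs use the explicit density of the family.

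Two problems are raised at the end of \cite{H14}. One concerns hypergeometric distributions and is not treated here. The other asks for an inequality of this kind for each natural exponential family whose variance function is a polynomial of degree at most three. There are twelve types of such families \cite{Morris,LM}. The results above, together with the Gaussian type, account for six.

We treat the other six, but our main purpose is to find out why waiting times satisfy \eqref{eq:dom}. The answer is a classical rule of thumb: a distribution that is skewed to the right has its mode below its mean. We add noise to $X$ in such a way that $G$ stays constant, and the derivative of the tail probability turns out to be the slope of a tilted density at its mean. This proves \eqref{eq:dom}, and a matching bound from the other side, for infinitely divisible distributions without negative jumps whose tilts are unimodal. No formula for the density is needed, and both bounds are computed from $V$ alone.

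Section \ref{sec:noise} contains the exact formulas for the error. Section \ref{sec:mode} bounds the distance between mean and mode. The main result is Theorem \ref{thm:main} in Section \ref{sec:main}. Polynomial variance functions are the subject of Section \ref{sec:poly}, and Section \ref{sec:disc} lists what remains open. The longer proofs are in the appendix.

\section{Adding noise at constant divergence}\label{sec:noise}

Integration along the heat flow is a standard way to compare a distribution with a Gaussian, as in the entropic central limit theorem \cite{Barron}. Here the threshold moves with the flow so that the divergence is preserved. Neither unimodality nor infinite divisibility is assumed in this section, and the integrals over $s$ are improper.

\begin{thm}\label{thm:gauss}
There are numbers $\beta_s$, $s>0$, between $0$ and $\hat\beta$ with the following property. Let $q_s$ be the density of $X+s^{1/2}Z$ tilted by $\beta_s$, and let $x_s$ be the mean of $q_s$. Then for every real $a$
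\[
\Pr(X<x-a)+\tfrac12\Pr(X=x-a)-\Phi(G(x))
=-\frac{\e^{-D}}2\int_0^\infty \e^{a\beta_s}\,q_s'(x_s-a)\dd s .
\]
\end{thm}

\begin{IEEEproof}
Put $X_s=X+s^{1/2}Z$ and $K_s(\beta)=K(\beta)+s\beta^2/2$. If $x=\mu$ we take $\beta_s=0$. Otherwise let $\beta$ move from $\hat\beta$ to $0$. The function $\beta K'(\beta)-K(\beta)$ has derivative $\beta K''(\beta)$ and falls from $D$ to $0$. Hence
\[
s=\frac{2\left(D-\beta K'(\beta)+K(\beta)\right)}{\beta^2}
\]
increases from $0$ to $\infty$ with non-vanishing derivative. Let $\beta_s$ be the inverse function. Then $x_s=K_s'(\beta_s)$ satisfies $\beta_sx_s-K_s(\beta_s)=D$, and differentiation gives $\mathrm dx_s/\mathrm ds=\beta_s/2$. Both relations also hold when $x=\mu$.

Let $f_s$ be the density of $X_s$, so that $q_s(y)=\e^{D+\beta_s(y-x_s)}f_s(y)$. By the heat equation
\[
\frac{\mathrm d}{\mathrm ds}\Pr(X_s\le x_s-a)
=\tfrac12\left(f_s'+\beta_sf_s\right)(x_s-a)
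=\tfrac12\e^{-D+a\beta_s}q_s'(x_s-a).
\]
As $s\to0$ we have $x_s=x+O(s)$, so the probability tends to $\Pr(X<x-a)+\frac12\Pr(X=x-a)$. As $s\to\infty$ we have $s^{1/2}\beta_s\to G(x)$. Since $x_s=K'(\beta_s)+s\beta_s$, it follows that $x_s/s^{1/2}\to G(x)$, and the probability tends to $\Phi(G(x))$.
\end{IEEEproof}

On the integers we keep the threshold fixed and use Poisson noise in both directions.

\begin{thm}\label{thm:poisson}
Let $X$ be integer valued and let $x$ be an integer. There are numbers $l_s>0$ and $\beta_s$ between $0$ and $\hat\beta$, $s>0$, with the following property. Let $N$ and $N'$ be Poisson with means $s$ and $l_s$, independent of each other and of $X$. Let $q_s$ be the point probabilities of $X+N-N'$ tilted by $\beta_s$. Then $q_s$ has mean $x$, and for every integer $a$
\[
\Pr(X\le x-a)-\Phi(G(x))
=\e^{-D}\int_0^\infty \e^{a\beta_s}\left(q_s(x-a)-q_s(x-a+1)\right)\dd s .
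\]
\end{thm}

The proof is in the appendix. Tilting commutes with convolution. In both theorems $q_s$ is therefore the convolution of $P_{\beta_s}$ with noise of the same kind, namely a Gaussian or a difference of two Poisson variables.

\section{Mean and mode}\label{sec:mode}

We work in two parallel settings.

\begin{defn}\label{def:settings}
A random variable belongs to the \emph{continuous setting} if it is infinitely divisible and its L\'evy measure $\nu$ is concentrated on $(0,\infty)$. It may have a Gaussian component, whose variance is denoted by $\sigma^2$. It is \emph{unimodal} if its distribution function is convex to the left of some point and concave to the right.

A random variable belongs to the \emph{lattice setting} if it is infinitely divisible with values in $\{0,1,2,\dots\}$. Then $\nu$ is concentrated on the positive integers and $\sigma^2=0$. It is \emph{unimodal} if its point probabilities are non-decreasing up to some integer and non-increasing from there on. In this setting $x$ is required to be an integer.
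\end{defn}

Every non-negative infinitely divisible variable belongs to the continuous setting. We shall use that unimodality is preserved by convolution with a log-concave distribution, both on the line \cite{Ibr} and on the integers \cite{KG}. Gaussian distributions and differences of independent Poisson variables are log-concave.

For a nearly Gaussian distribution with cumulants $\kappa_2$ and $\kappa_3$, the mode lies about $\kappa_3/(2\kappa_2)$ below the mean \cite{Haldane}. The next lemma is a non-asymptotic form of this rule that holds for any amount of noise.

\begin{lem}\label{lem:mode}
Let $Y$ be non-constant and unimodal, with moment generating function finite near $0$. Let $\kappa_2,\kappa_3$ be its cumulants and put $\gamma=\kappa_3/\kappa_2$.
\begin{enumerate}
\item In the continuous setting, add to $Y$ an independent Gaussian variable with variance $s>0$. Let $q$ be the density of the sum and $m$ its mean. Then $q'(u)\le0$ for $u\ge m$, and $q'(u)\ge0$ for $u\le m-4\gamma$.
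\item In the lattice setting, add to $Y$ an independent difference of independent Poisson variables with means $\lambda_+,\lambda_->0$. Let $q$ be the point probabilities of the sum, and assume that its mean $m$ is an integer. Then $q(u+1)\le q(u)$ for $u\ge m$, and $q(u-1)\le q(u)$ for $u\le m-2\lfloor2\gamma\rfloor-2$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
In both cases $q$ is positive and unimodal. Differentiating the L\'evy--Khintchine formula and inverting the Fourier transform gives
\begin{equation}\label{eq:stein}
(m-u)q(u)=Jq(u)+Lq(u),\qquad Jq(u)=\int\left(q(u)-q(u-y)\right)y\,\nu(\mathrm dy).
\end{equation}
Here $Lq=(\sigma^2+s)q'$ in the continuous setting, and
\[
Lq(u)=\lambda_+\left(q(u)-q(u-1)\right)+\lambda_-\left(q(u+1)-q(u)\right)
\]
in the lattice setting. Suppose that $q'(u)>0$, respectively $q(u+1)>q(u)$. Then $q$ is non-decreasing to the left of $u$, so $Jq(u)\ge0$ and $Lq(u)>0$. By \eqref{eq:stein} we get $u<m$. This proves the first claim in each case. The second claims are proved in the appendix.
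\end{IEEEproof}

Locating a mode by means of an equation like \eqref{eq:stein} is a classical technique for self-decomposable distributions \cite{SY}. Other bounds on modes of infinitely divisible distributions are given in \cite{Sato}.

\section{Inequalities for unimodal waiting times}\label{sec:main}

\begin{thm}\label{thm:main}
Let $X$ belong to one of the settings of Definition \ref{def:settings}. Assume that $P^m$ is unimodal for all $m$ in the closed interval between $\mu$ and $x$. Then
\begin{equation}\label{eq:main}
\Pr(X<x-\Delta)\le\Phi(G(x))\le\Pr(X\le x),
\end{equation}
where $\Delta=4V'(\max\{\mu,x\})$ in the continuous setting and $\Delta=4V'(\max\{\mu,x\})+2$ in the lattice setting.
\end{thm}

\begin{IEEEproof}
The distribution $P_\beta$ belongs to the same setting as $X$ and has L\'evy measure $\e^{\beta y}\nu(\mathrm dy)$. Its value of $\gamma$ is $K'''(\beta)/K''(\beta)=V'(K'(\beta))$. This is non-decreasing in $\beta$, because $K''(\beta)=\sigma^2+\int y^2\e^{\beta y}\nu(\mathrm dy)$ is log-convex. Hence Lemma \ref{lem:mode} applies to every $q_s$ of Section \ref{sec:noise}, with $\gamma\le\gamma^*=V'(\max\{\mu,x\})$.

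In the continuous setting we get $q_s'(x_s)\le0\le q_s'(x_s-4\gamma^*)$, and we use Theorem \ref{thm:gauss} with $a=0$ and $a=4\gamma^*$. In the lattice setting we use Theorem \ref{thm:poisson}. Its integrand is non-negative for $a=0$ and non-positive for $a=2\lfloor2\gamma^*\rfloor+3$. For the latter value $X<x-\Delta$ implies $X\le x-a$.
\end{IEEEproof}

Thus $X$ has a quantile of level $\Phi(G(x))$ in the interval $[x-\Delta,x]$, however far out in the tail $x$ lies. For a Gaussian variable $\Delta=0$ and both inequalities are equalities. The unimodality assumption can often be checked without knowing the density.

\begin{cor}\label{cor:classes}
The inequalities \eqref{eq:main} hold in each of the following cases.
\begin{enumerate}
\item $X$ belongs to one of the two settings, $\nu$ has a density (respectively point masses) $\nu(y)$, and $y\e^{\beta y}\nu(y)$ is non-increasing in $y>0$ for $\beta=\max\{0,\hat\beta\}$.
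\item $X$ is the sum of two independent terms. One is a convergent series of independent exponential variables, and the other has a mixture of exponential distributions as its law.
\end{enumerate}
\end{cor}

\begin{IEEEproof}
In the first case the monotonicity also holds for all smaller $\beta$. It says that $P_\beta$ is self-decomposable, and such distributions are unimodal on the line \cite{Y78} and on the integers \cite{SvH}. In the second case $X$ is non-negative and infinitely divisible \cite{Steutel}. Every tilt has the same form, with a log-concave first term and a unimodal second term.
\end{IEEEproof}

The first case includes every non-negative self-decomposable distribution when $x\le\mu$. For all $x$ it includes sums of independent Gamma variables with arbitrary parameters, the corresponding negative binomial sums, and the Tweedie families $V(m)=cm^p$ with $p\ge2$. The second case includes the hitting times of points for one-dimensional diffusions and birth and death processes \cite{Y90}, whenever they have an exponential moment.

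The condition in the first case is inherited by the sum of $n$ independent copies of $X$. This sum has variance function $nV(m/n)$. At the point $nx$ its signed log-likelihood is therefore $n^{1/2}G(x)$, while $\Delta$ \emph{does not depend on $n$}.

The order of $\Delta$ is correct. For a sum $S_n$ of independent copies of a non-lattice variable and fixed $a$, the Edgeworth expansion \cite[XVI.4]{Feller} gives
\begin{equation}\label{eq:edge}
\Pr(S_n\le n\mu-a)=\frac12+\frac{V'(\mu)/6-a}{(2\pi nV(\mu))^{1/2}}+o(n^{-1/2}).
\end{equation}
So the factor $4$ cannot be replaced by a number below $1/6$.

Unimodality cannot be omitted. A Poisson variable with mean $0.9$ plus a very small independent exponential variable has $\Pr(X\le\mu)$ close to $\e^{-0.9}<1/2$. The assumption on the jumps is necessary in the following sense.

\begin{prop}\label{prop:nec}
Let $X$ be infinitely divisible and non-lattice, and let the domain of $K$ be open. If \eqref{eq:dom} holds for all members of the exponential family and all their convolution powers, then the L\'evy measure is concentrated on $(0,\infty)$.
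\end{prop}

\begin{IEEEproof}
By \eqref{eq:edge} with $a=0$ we have $V'\ge0$, so $K''$ is non-decreasing. If the domain had a finite left endpoint, then $K$ would be bounded near it, and by Fatou's lemma the endpoint would belong to the domain. Hence $\int y^2\e^{\beta y}\nu(\mathrm dy)\le K''(0)$ for all $\beta<0$. Let $\beta\to-\infty$.
\end{IEEEproof}

\section{Polynomial variance functions}\label{sec:poly}

Consider a natural exponential family with mean domain $(0,\infty)$ and
\begin{equation}\label{eq:poly}
V(m)=hm+a_2m^2+\dots+a_dm^d,\qquad h,a_2,\dots,a_d\ge0 .
\end{equation}
After a change of scale $h=0$ or $h=1$. Such families are infinitely divisible \cite{LM}. We place them in the continuous setting if $h=0$. If $h=1$ they belong to the lattice setting, as we recall in the appendix. A polynomial that vanishes at $0$, is positive on $(0,\infty)$ and has only real roots is automatically of the form \eqref{eq:poly}.

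\begin{thm}\label{thm:real}
If all roots of \eqref{eq:poly} are real, then \eqref{eq:main} holds for all $\mu>0$ and $x>0$, with $x$ an integer when $h=1$.
\end{thm}

With complex roots unimodality can fail. The strict arcsine family has point probabilities proportional to the terms of
\[
\exp(p\arcsin z)=1+pz+\tfrac12p^2z^2+\tfrac16p(1+p^2)z^3+\cdots,
\]
and these are not unimodal when $p$ is small and $z$ is close to $1$. For such families we vary the parameter, as in \cite{ZS,H14}. The additional ingredients are a sign property of the power series of $z/m$ and a boundary condition at infinite mean.

\begin{thm}\label{thm:cubic}
If $V(m)=m+a_2m^2+a_3m^3$ with $a_2\ge0$ and $a_3>0$, then \eqref{eq:dom} holds for all $\mu>0$ and all positive integers $x$.
\end{thm}

The generalized hyperbolic secant families have $V(m)=r+m^2/r$ on the whole real line, with $r>0$. They have jumps of both signs, so by Proposition \ref{prop:nec} they cannot all satisfy \eqref{eq:dom}. Put $\Delta_r(m)=12(1+m^2/r^2)^{1/2}$ for $m>0$ and $\Delta_r(m)=0$ for $m\le0$.

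\begin{thm}\label{thm:secant}
If $V(m)=r+m^2/r$, then for all real $\mu$ and $x$
\[
\Pr\left(X\le x-\Delta_r(\max\{\mu,x\})\right)\le\Phi(G(x))\le\Pr\left(X\le x+\Delta_r(-\min\{\mu,x\})\right).
\]
In particular \eqref{eq:dom} holds when $\mu,x\ge0$, and the reverse inequality holds when $\mu,x\le0$.
\end{thm}

The three theorems are proved in the appendix. Together they answer the question from \cite{H14}.

\begin{cor}
Consider a natural exponential family whose variance function is a polynomial of degree at most three, in the standard form of \cite{Morris,LM}. Unless it is of hyperbolic secant type, \eqref{eq:dom} holds for all $\mu$ and $x$ in the mean domain, with $x$ an integer in the discrete families. For the hyperbolic secant type it holds when $\mu,x\ge0$.
\end{cor}

\begin{IEEEproof}
Up to affine maps the families are the Gaussian, binomial and hyperbolic secant types, and nine types of the form \eqref{eq:poly} \cite{Morris,LM}. The first is trivial, the second is treated in \cite{ZS}, and the third in Theorem \ref{thm:secant}. Theorem \ref{thm:real} covers the Poisson, negative binomial, Gamma, inverse Gaussian, Abel, Tak\'acs and Ressel types. Theorem \ref{thm:cubic} covers the strict and the large arcsine types.
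\end{IEEEproof}

\section{Discussion}\label{sec:disc}

The inequalities for waiting times in \cite{H14} do not depend on having a variance function of low degree. They follow from two qualitative properties, positive jumps and unimodal tilts. Under these assumptions the Gaussian approximation $1-\Phi(G(x))$ to the $p$-value of a one-sided likelihood ratio test is never smaller than $\Pr(X>x)$. It is at most $\Pr(X\ge x-\Delta)$.

Three questions remain open. We do not know whether \eqref{eq:dom} holds for all variance functions of the form \eqref{eq:poly}. The missing case is complex roots in degree four or more, where the proof of Theorem \ref{thm:cubic} breaks down because $V(m)/m^3$ is not decreasing. For the two arcsine types we have not proved the left inequality of \eqref{eq:main} in general. Finally, the best factor in $\Delta$ is only known to lie between $1/6$ and $4$.

\appendix

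\section*{Proof of Theorem \ref{thm:poisson}}

The variable $X_s=X+N-N'$ has cumulant generating function
\[
K_s(\beta)=K(\beta)+s(\e^\beta-1)+l_s(\e^{-\beta}-1).
\]
We choose $\beta_s$ and $l_s$ so that
\begin{equation}\label{eq:flow}
K_s'(\beta_s)=x,\qquad \beta_sx-K_s(\beta_s)=D,\qquad \frac{\mathrm dl_s}{\mathrm ds}=\e^{\beta_s}.
\end{equation}
If $x=\mu$, take $\beta_s=0$ and $l_s=s$. Otherwise put $R(\beta)=K(\beta)-\beta x+D$. This function is strictly convex, with $R(\hat\beta)=R'(\hat\beta)=0$ and $R(0)=D$. For $\beta$ strictly between $\hat\beta$ and $0$ define
\[
s=\frac{R}{(\e^\beta-1)^2}-\frac{R'}{\e^\beta-1},\qquad
l=\e^\beta\left(s+\frac R{\e^\beta-1}\right)=\e^\beta\left(s\e^\beta+R'\right).
\]
The signs of $R'$ and $\e^\beta-1$ are opposite. As $\beta$ moves from $\hat\beta$ to $0$, both $R$ and $|R'|$ increase while $|\e^\beta-1|$ decreases. So $s$ increases from $0$ to $\infty$ with non-vanishing derivative, and we can regard $\beta$ and $l$ as functions of $s$.

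The two expressions for $l$ give the first two equations in \eqref{eq:flow}. Differentiating the second equation and using the first gives $(\e^{\beta_s}-1)+(\e^{-\beta_s}-1)\,\mathrm dl_s/\mathrm ds=0$, which is the third. Since $l_s\to0$ as $s\to0$, we have $l_s>0$.

Let $p_s$ be the point probabilities of $X_s$, so that $q_s(u)=\e^{D+\beta_s(u-x)}p_s(u)$. With $u=x-a$ we get
\[
\frac{\mathrm d}{\mathrm ds}\Pr(X_s\le u)=-p_s(u)+\e^{\beta_s}p_s(u+1)
=\e^{-D+a\beta_s}\left(q_s(u+1)-q_s(u)\right).
\]
As $s\to0$ the probability tends to $\Pr(X\le u)$. As $s\to\infty$ we have $s\beta_s^2\to D$, so $(2s)^{1/2}\beta_s\to G(x)$. Since $l_s-s=s(\e^{2\beta_s}-1)+O(1)$, it follows that $(l_s-s)/(l_s+s)^{1/2}\to G(x)$. By the central limit theorem the probability tends to $\Phi(G(x))$. \qed

\section*{Proof of the second claims in Lemma \ref{lem:mode}}

If $\gamma=0$ then $q$ is Gaussian, so assume $\gamma>0$. Put $h=0$ in the continuous setting and $h=1$ in the lattice setting. Suppose that the claim fails. Then there is a number $c>2\gamma$ such that $q$ is non-increasing on $[m-2c-h,\infty)$. In the lattice setting we take $c=\lfloor2\gamma\rfloor+1$.

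Put $u_1=m-c$. Let $u_0$ be the smallest point with $q(u_0)\ge q(u_1)$, and put $\ell=u_1-u_0$. Then
\[
\ell\ge c+h>2\gamma,\qquad m-u_0+h\le2\ell .
\]
By unimodality $q$ is non-decreasing on $(-\infty,u_0]$, and $q\ge q(u_1)$ on $[u_0,u_1]$.

Define $g(u)=q(u)/q(u_1)$ for $u<u_0$ and $g(u)=1$ for $u\ge u_0$. Then $g(u)=\Pr(u_0-W\le u)$ for a random variable $W\ge0$. In the continuous setting $W$ has density $w(v)=g'(u_0-v)$. In the lattice setting $W$ is integer valued, and the terms $\sigma^2w$ below are absent. With $T(r)=\int_{y>r}y\,\nu(\mathrm dy)$, Fubini's theorem gives
\[
Jg(u_0-v)=E\left[T(W-v);\,W\ge v\right].
\]
We now use \eqref{eq:stein} in three places.

\emph{At $u_1$.} Here $Lq(u_1)\le0$, and $q\ge q(u_1)g$ to the left of $u_1$. Hence
\begin{equation}\label{eq:A}
c\le Jg(u_1)=E\left[T(W+\ell)\right].
\end{equation}

\emph{To the left of $u_0$.} Here all terms of $Lq$ are non-negative, $q\le q(u_1)$, and $Jq=q(u_1)Jg$. Hence
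\begin{equation}\label{eq:B}
\sigma^2w(v)+E\left[T(W-v);\,W\ge v\right]\le2\ell+v\qquad\text{for real }v>0 .
\end{equation}
In the continuous setting this comes from the point $u_0-v$. In the lattice setting it comes from $u_0-\lceil v\rceil$, since the expectation is unchanged when $v$ is replaced by $\lceil v\rceil$.

\emph{At $u_0$.} We claim that
\begin{equation}\label{eq:C}
E\left[T(W)\right]=Jg(u_0)\le\frac{Jq(u_0)}{q(u_0)}\le4\ell .
\end{equation}
The first inequality holds because $q(u_0)\ge q(u_1)$. In the continuous setting the second follows from $Lq(u_0)\ge0$. In the lattice setting $q(u_0+1)\ge q(u_1)>q(u_0-1)$. Together with \eqref{eq:stein} at $u_0-1$ this gives
\[
-Lq(u_0)\le\lambda_-\left(q(u_0)-q(u_0-1)\right)\le(m-u_0+1)\,q(u_0-1)\le2\ell\,q(u_0),
\]
and \eqref{eq:C} follows.

It remains to show that \eqref{eq:A}, \eqref{eq:B} and \eqref{eq:C} are incompatible. We have $\kappa_2=\sigma^2+\int_0^\infty T$ and $\kappa_3=\int y^3\nu(\mathrm dy)$. From $y\le\gamma/2+y^2/(2\gamma)$ we get
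\[
\int_r^\infty T\le\int_{y>r}y^2\,\nu(\mathrm dy)\le\frac\gamma2T(r)+\frac{\kappa_2}2 .
\]
Taking $r=W$ yields
\[
\frac{\kappa_2}2\le\sigma^2+\int_0^WT(W-v)\dd v+\frac\gamma2T(W).
\]
Multiply by $T(W+\ell)$, use $T(W+\ell)\le T(v+\ell)$ for $0\le v\le W$, and take expectations. By \eqref{eq:B}, \eqref{eq:C} and $2\gamma\le\ell$,
\begin{align*}
\frac{\kappa_2}2E\left[T(W+\ell)\right]
&\le\int_0^\infty(2\ell+v)\,T(v+\ell)\dd v+\ell^2T(\ell)\\
&=\int_{y>\ell}\left(\frac{(y+\ell)^2}2-\ell^2\right)y\,\nu(\mathrm dy)
\le\int y^3\,\nu(\mathrm dy)=\kappa_3 .
\end{align*}
Now \eqref{eq:A} gives $c\le2\gamma$, a contradiction. \qed

\section*{Proof of Theorem \ref{thm:real}}

Degree one gives the Poisson family, to which Corollary \ref{cor:classes} applies. Assume that the degree is at least two.

We first recall some facts that hold for every $V$ of the form \eqref{eq:poly}. As natural parameter we use $\theta=-\int_m^\infty\mathrm du/V(u)$, which ranges over $(-\infty,0)$. The mean satisfies $m'(\theta)=V(m(\theta))$, so all its derivatives are polynomials in $m$ with non-negative coefficients. By Bernstein's theorem
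\[
m(\theta)=\int\e^{\theta y}\Lambda(\mathrm dy)
\]
for a measure $\Lambda$ on $[0,\infty)$. It has no atom at $0$, since $m(-\infty)=0$. Integration shows that the member with parameter $\theta$ is non-negative and infinitely divisible, with $y\,\nu(\mathrm dy)=\e^{\theta y}\Lambda(\mathrm dy)$ and no drift.

If $h=1$, then $z=\e^\theta$ is a constant multiple of $m\exp\int_0^m(1/V(u)-1/u)\dd u$. This is analytic and invertible near $m=0$. Hence $m=\sum_{j\ge1}\Lambda_jz^j$ with $\Lambda_1>0$, and $\Lambda$ consists of the masses $\Lambda_j$ at the positive integers.

By Corollary \ref{cor:classes} it suffices to show that $\Lambda$ has a non-increasing density if $h=0$, and that $\Lambda_j$ is non-increasing if $h=1$. Put $b=\pi$ if $h=1$ and $b=\infty$ if $h=0$. Let $\mathbb H$ be the open upper half-plane. The function $m(\zeta)$ is holomorphic for $\operatorname{Re}\zeta<0$ and satisfies $m'=V(m)$ there.

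\emph{Step 1: $m(\theta+it)\in\mathbb H$ for $\theta<0$ and $0<t<b$.} This is true for small $t$. Suppose that $m(\theta+it)$ is real for some $t>0$. Then it equals $m(\theta-it)$, and uniqueness for the differential equation shows that $m$ has period $2it$. So $\Lambda$ is concentrated on the positive multiples of $\pi/t$. This gives $V(m)/m=m'/m\ge\pi/t$ on the real axis. Letting $m\to0$ we get $h\ge\pi/t$, that is, $t\ge b$.

\emph{Step 2: $m$ extends to a holomorphic map of the strip $0<\operatorname{Im}\zeta<b$ into $\mathbb H$.} Since $V$ has no roots in $\mathbb H$, the function $\psi(w)=-\int_w^\infty\mathrm du/V(u)$ is well defined there. It tends to $0$ as $|w|\to\infty$, and $\psi(m(\zeta))=\zeta$ in the region of Step 1.

For $\zeta$ in that region, solve $\mathrm dw/\mathrm dt=V(w)$ in real time $t\ge0$ with $w(0)=m(\zeta)$. The solution stays in $\mathbb H$ because the real axis is invariant. It stays bounded because $\psi(w(t))=\zeta+t$ has a fixed positive imaginary part. So it exists for all $t$ and depends holomorphically on $\zeta$. The formula $m(\zeta+t)=w(t)$ defines the extension.

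\emph{Step 3: the case $h=0$.} Now $m$ maps $\mathbb H$ into itself and is real and analytic on $(-\infty,0)$. Nevanlinna's representation gives $m'(\theta)=c+\int(t-\theta)^{-2}\rho(\mathrm dt)$, where $c\ge0$ and $\rho$ is a measure on $[0,\infty)$. Letting $\theta\to-\infty$ shows that $c=0$. Hence $\Lambda$ has the non-increasing density $\int\e^{-ty}\rho(\mathrm dt)$.

\emph{Step 4: the case $h=1$.} As a function of $z=\e^\zeta$, the mean maps $\mathbb H$ into itself and is real and analytic on $(-1,1)$. For small negative $z$ its value lies between $0$ and the largest negative root of $V$. Solutions of $\mathrm dw/\mathrm dt=V(w)$ that start in this interval remain in it for all time. So the extension in Step 2 is also real and analytic on the whole negative $z$-axis. Nevanlinna's representation gives
\[
\Lambda_j=c\,1_{\{j=1\}}+\int t^{-j-1}\rho(\mathrm dt),
\]
where $c\ge0$ and $\rho$ is a measure on $[1,\infty)$. This is non-increasing in $j$. \qed

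\section*{Proof of Theorem \ref{thm:cubic}}

We fix $x$ and let the mean $m$ of $X$ vary. As in the previous proof, $m=\sum_j\Lambda_jz^j$ for $0<z<1$, with $\Lambda_j\ge0$ and $\Lambda_1>0$. The point probabilities are $c_kz^k/C(z)$, where
\[
C(z)=\sum_kc_kz^k=\exp\sum_j\frac{\Lambda_jz^j}j,\qquad z\,\partial_zC=mC .
\]
We use $\lambda=\ln C(z)$ as parameter, and primes denote derivatives with respect to $\lambda$. Then $z'=z/m$ and $m'=V(m)/m$. The parameter ranges over $(0,\lambda^*)$, where $\lambda^*=\int_0^\infty u\dd u/V(u)$ is finite.

Put $F=\Pr(X\le x)$, $t=-G(x)$ and $\delta=F-\Phi(-t)$. We must show that $\delta\ge0$. As $\lambda\to0$ we have $F\to1$ and $t\to-\infty$, so $\delta\to0$.

\emph{The derivative of $F$.} With $C_x=\sum_{k\le x}c_kz^k$ we have $F=\e^{-\lambda}C_x$, and
\begin{equation}\label{eq:Fprime}
F'=-\e^{-\lambda}\left(C_x-\frac zm\,\partial_zC_x\right).
\end{equation}
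The bracket vanishes when $C_x$ is replaced by $C$, so its power series has no terms of degree below $x$. Moreover
\[
\partial_z\frac zm=\frac1m-\frac{V(m)}{m^2}=-a_2-a_3m,
\]
so all coefficients of $z/m$ other than the constant term are non-positive. The constant term contributes to the bracket only in degrees below $x$. Hence the bracket is $z^x$ times a power series with non-negative coefficients.

We have $D=\lambda-x\ln z+\text{const}$, so $\phi(t)$ is a constant multiple of $\e^{-\lambda}z^x$. Therefore $F'=-\phi(t)A$, where $A$ is a non-decreasing function of $\lambda$.

\emph{The function $t$ is concave.} We have $t^2=2D$ and
\[
D'=1-\frac xm,\qquad D''=\frac{xV(m)}{m^3}>0,
\]
so $t$ is smooth and increasing. Since $V(m)/m^3$ is decreasing, $D'''\le0$. Now $t^3t''=2DD''-(D')^2$. The right side vanishes where $t=0$ and has derivative $2DD'''\le0$. Its sign is thus opposite to that of $t$, and $t''\le0$.

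It follows that $\delta'=\phi(t)(t'-A)$, where $t'-A$ is non-increasing. So once $\delta'$ is negative, it stays negative.

\emph{The right endpoint.} As $\lambda\to\lambda^*$ we have $z\to1$, $m\to\infty$, and $t\to t^*$ for some $t^*\in(0,\infty)$. By \eqref{eq:Fprime}, $F+F'\to0$. Also $t'=D'/t\to1/t^*$. By the standard bound on Mills' ratio,
\begin{equation}\label{eq:mills}
\delta+\delta'\to\frac{\phi(t^*)}{t^*}-\Phi(-t^*)>0 .
\end{equation}
Suppose that $\delta(\lambda_0)<0$. Then $\delta'$ is negative at some earlier point. So both $\delta'$ and $\delta$ are negative on $[\lambda_0,\lambda^*)$, which contradicts \eqref{eq:mills}. \qed

\section*{Proof of Theorem \ref{thm:secant}}

The family has cumulant function $-r\ln\cos\theta$ and mean $m=r\tan\theta$, where $|\theta|<\pi/2$. Put $b_j=\pi(j+1/2)$ for $j\ge0$. By the product formula for the cosine, the member with parameter $\theta$ is infinitely divisible without Gaussian component, and its L\'evy density is
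\[
\frac{r\e^{\theta y}}{|y|}\sum_j\e^{-b_j|y|}=\frac{r\e^{\theta y}}{2|y|\sinh(\pi|y|/2)} .
\]
Let $\theta\ge0$. We split this density into the two parts
\[
\frac r{|y|}\sum_j\e^{-(b_j+\theta)|y|}\quad(y\ne0)
\qquad\text{and}\qquad
\nu_+(y)=\frac{r\sinh(\theta y)}{y\sinh(\pi y/2)}\quad(y>0).
\]
The first part has characteristic function $\prod_j(1+t^2/(b_j+\theta)^2)^{-r}$. It is therefore the law of $S^{1/2}Z$, where $S=\sum_j2\Gamma_j/(b_j+\theta)^2$ and the $\Gamma_j$ are independent Gamma variables with shape $r$ and scale $1$. So the member is the law of $Y+S^{1/2}Z$, where $Y$ is independent of $S$ and has L\'evy density $\nu_+$.

Suppose that $\theta>0$. Since $u\coth u$ is increasing, $y\nu_+(y)$ is decreasing. Hence $Y$ is self-decomposable and unimodal \cite{Y78}. The ratio $\gamma$ of $Y$ is the mean of the probability density proportional to
\[
y^2\nu_+(y)=r\,y^2\e^{-(\pi/2-\theta)y}\cdot\frac{1-\e^{-2\theta y}}{y\,(1-\e^{-\pi y})} .
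\]
The last factor is decreasing, so comparison with a Gamma density of shape $3$ gives
\[
4\gamma\le\frac{12}{\pi/2-\theta}\le\frac{12}{\cos\theta}=\Delta_r(m).
\]

Now add independent Gaussian noise of positive variance, and let $q$ be the density of the result. The conditional mean given $S$ does not depend on $S$. We apply Lemma \ref{lem:mode} conditionally on $S$ and take the average. This shows that $q$ is non-increasing to the right of its mean, and non-decreasing to the left of its mean minus $\Delta_r(m)$. For $\theta=0$ the same is true with $\Delta_r(0)=0$, because $Y$ is constant.

Negative $\theta$ is handled by reflection. For every member of the family, $q$ is thus non-decreasing to the left of its mean minus $\Delta_r(m)$, and non-increasing to the right of its mean plus $\Delta_r(-m)$. The function $\Delta_r$ is non-decreasing, and only members with $m$ between $\mu$ and $x$ occur in Theorem \ref{thm:gauss}. That theorem, with $a=\Delta_r(\max\{\mu,x\})$ and with $a=-\Delta_r(-\min\{\mu,x\})$, gives the two inequalities. \qed

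\end{document}
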